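# A Uniform Spectral Law for Masked Matrices and the Recovery Threshold of Matrix Co-completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix co-completion (COCO) penalizes the trace norm of the residual on the observed entries. We ask what this loss measures, given that the residual is chosen after the entries are sampled. Suppose the entries of an $n\times d$ matrix are observed independently with probability $p$. We prove that, with high probability, the singular values of the masked version of *every* matrix $H$ are simultaneously close to their expectations. The total deviation is at most $\epsilon$ times the expected trace norm plus $C_\epsilon\log^7(n+d)\|H\|_*$, with no assumption on the rank, coherence or entries of $H$. On the descent cone of a fixed $\mu$-incoherent rank-$r$ matrix the additive term disappears, provided $p$ is below a small constant and exceeds $\mu r/\min(n,d)$ by a polylogarithmic factor. In that range, and when the regularization weight is large relative to the numbers of observed labels, COCO has a sharp threshold for exact recovery of noiseless features, whatever the labels are. For square matrices with equal leverage scores, the critical ratio of its two weights is $(3\pi/8\pm\epsilon)\sqrt{r/(np)}$.

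## 1 Introduction

*Matrix co-completion* fills in a feature matrix and a label matrix together by assuming that they share a low-rank structure [1, 2]. The COCO objective of Xu et al. [1] contains an unusual term: the trace norm of the feature residual, with zeros in the unobserved positions. They motivate it by analogy with the elastic net and report that it improves feature recovery. With complete data this is the loss of the multivariate square-root lasso [3]. With missing data, it is unclear what the term measures or how much weight it needs.

For a *fixed* residual, the masked matrix is a random matrix with a variance profile. Its spectrum has a deterministic equivalent [4, 5] and concentrates [6], and noncommutative Khintchine inequalities estimate its expected trace norm [7, 8]. These results do not apply to an estimator, whose residual depends on the mask.

Uniform bounds for matrix completion do allow such dependence [9, 10], but they concern losses that are sums over entries, and their squared-error versions need a bound on the entries. Entry sampling has no restricted isometry property in Frobenius norm [11]. Krahmer and Stöger [12] showed that it is ill-conditioned in that norm even on the descent cone of an incoherent matrix.

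In this paper we show that the masked spectrum is nearly deterministic even when the residual is chosen adversarially, up to an error proportional to the regularizer (Theorem 1). We know of no earlier spectral law that is uniform over all variance profiles in this way. We then show that sparse entry sampling is an almost isometry on the descent cone when its output is measured in trace norm (Theorem 2). This strengthens the stability bound of Candès and Plan [11] in our range of $p$, and it locates the recovery threshold of COCO (Theorem 3).

Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 Algorithm

### 2.1 Formulation

Let $X\in\mathbb R^{n\times d}$ be the feature matrix. Each position belongs to $\Omega$ independently with probability $p\in(0,1)$, and $\mathcal R_\Omega$ sets the other entries to zero. Put
$$m=n+d\ge3,\qquad L=\log m,\qquad s=\sqrt{p(1-p)},\qquad \xi_{ij}=\mathbf 1_{(i,j)\in\Omega}-p .$$
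Thus $\mathcal R_\Omega H=\xi\circ H+pH$, where $\circ$ is the entrywise product. Primes denote an independent copy of the mask. We write $\sigma_k$ for singular values and $\|\cdot\|_*$ for the trace norm, and define
$$\bar\sigma_k(H)=\mathbb E\,\sigma_k(\mathcal R_{\Omega'}H),\qquad N(H)=\mathbb E\|\mathcal R_{\Omega'}H\|_* .$$
These are deterministic functions of $H$, and $N$ is a norm.

A *line* is a row or a column. The group lasso norm whose groups are the lines is
$$\|H\|_{rc}=\min_{H=H^{\rm r}+H^{\rm c}}\ \sum_i\|H^{\rm r}_{i\cdot}\|_2+\sum_j\|H^{\rm c}_{\cdot j}\|_2 .$$
It dominates the trace norm and is monotone in the absolute values of the entries. Its dual norm is the largest Euclidean length of a line. Jensen's inequality, applied line by line, gives
$$\mathbb E\|\xi'\circ H\|_{rc}\le s\|H\|_{rc},\qquad N(H)\le\sqrt p\,\|H\|_{rc}.\tag{1}$$

### 2.2 Learning Objective

COCO minimizes
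$$\mathcal L(\widehat Z)+\lambda_1\|[\widehat X,\widehat Z]\|_*+\|\mathcal R_\Omega(\widehat X-X)\|_F^2+\lambda_2\|\mathcal R_\Omega(\widehat X-X)\|_* ,\tag{2}$$
where $\mathcal L$ is the logistic loss summed over the observed labels, $\lambda_1>0$ and $\lambda_2\ge0$. The labels and their observed positions may be arbitrary. Let $D_Y$ be the product of the largest number of observed labels in a row and the largest number in a column.

Let $X=U\Sigma V^\top$ be a compact SVD of rank $r\ge1$, and let $\nu$ be the largest length of a row $U_i$ or $V_j$. In terms of the usual incoherence parameter, $\nu^2\le\mu r/\min(n,d)$. Put
$$H^\perp=(I-UU^\top)H(I-VV^\top),\qquad \mathcal C=\{H:\|H^\perp\|_*\le2\nu\|H\|_{rc}\}.$$
The directional derivative of the trace norm at $X$ is $\partial(H)=\langle UV^\top,H\rangle+\|H^\perp\|_*$ [22]. The lines of $UV^\top$ have length at most $\nu$, so $\mathcal C$ contains every $H$ with $\partial(H)\le0$. In particular, it contains the descent cone.

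## 3 Theory

Throughout, $0<\epsilon<1/2$, and $C_\epsilon,c_\epsilon>0$ depend only on $\epsilon$. Set $c_0=8/(3\pi)$.

The two lemmas below hold for any fixed matrices $U,V$ with rows of length at most $\nu$. They involve the norm
$$\kappa(H)=\min\Big\{\|H^\circ\|_*+\nu\sum_\alpha\|a_\alpha\|_2:\ H_{ij}=H^\circ_{ij}+\langle a_i,V_j\rangle+\langle U_i,a_j\rangle\Big\},$$
with one vector $a_\alpha$ for each line $\alpha$. For $U=V=0$, it is the trace norm.

**Lemma 1.** *With probability at least $1-m^{-10}$, every $H$ satisfies*
$$\sum_k\big|\sigma_k(\xi\circ H)-\mathbb E\sigma_k(\xi'\circ H)\big|\le\epsilon s\|H\|_{rc}+C_\epsilon L^7\kappa(H).$$

The next lemma is an auxiliary estimate for one fixed matrix.

**Lemma 2.** *There is $\gamma=\gamma(\epsilon)>0$ with the following properties.*

*(a) Every $H$ satisfies $\mathbb E\|\xi'\circ H\|_*\ge(c_0-\epsilon)s\|H\|_{rc}-\kappa(H)/\gamma$.*

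*(b) If $W$ is $n\times n$, all its lines have length one, and $|W_{ij}|\le\gamma s$, then $\mathbb E\|\xi'\circ W\|_*\le(c_0+\epsilon)sn$.*

These lemmas give our main result.

**Theorem 1.** *For all $n,d,p$, with probability at least $1-m^{-10}$, every $H\in\mathbb R^{n\times d}$ satisfies*
$$\sum_k\big|\sigma_k(\mathcal R_\Omega H)-\bar\sigma_k(H)\big|\le\epsilon N(H)+C_\epsilon L^7\|H\|_* .$$
*Moreover, $(c_0-\epsilon)s\|H\|_{rc}-C_\epsilon\|H\|_*\le N(H)\le s\|H\|_{rc}+\|H\|_*$.*

On the cone $\mathcal C$, the error becomes purely relative.

**Theorem 2.** *Fix $X$ and assume*
$$C_\epsilon\,\nu^2L^{14}\le p\le c_\epsilon .\tag{3}$$
*With probability at least $1-m^{-10}$, every $H\in\mathcal C$ satisfies*
$$\sum_k\big|\sigma_k(\mathcal R_\Omega H)-\bar\sigma_k(H)\big|\le\epsilon N(H),\qquad (c_0-\epsilon)\sqrt p\,\|H\|_{rc}\le N(H)\le\sqrt p\,\|H\|_{rc}.$$

The threshold of COCO is the deterministic number
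$$\tau_*=\max_{H\ne0}\frac{-\partial(H)}{N(H)} .$$

**Theorem 3.** *Fix $X$ and assume (3). With probability at least $1-m^{-10}$, the following hold for all labels and all weights with $\lambda_1^2\ge C_\epsilon\sqrt r\,D_Y$.*

*(a) If $\lambda_2/\lambda_1\ge(1+\epsilon)\tau_*$, every minimizer of (2) has $\widehat X=X$.*

*(b) If $\lambda_2/\lambda_1\le(1-\epsilon)\tau_*$, no minimizer of (2) has $\widehat X=X$.*

*Furthermore,*
$$\frac{\nu}{\sqrt p}\le\tau_*\le\Big(\frac{3\pi}8+\epsilon\Big)\frac{\nu}{\sqrt p}.$$
*If $n=d$ and all rows of $U$ and $V$ have equal length, then also $\tau_*\ge(3\pi/8-\epsilon)\sqrt{r/(np)}$.*

**Remarks.** Theorem 1 says that the trace-norm loss does not reward residuals whose masked version happens to have low rank. Up to the additive term, it is a group lasso over rows and columns, within a factor of about $3\pi/8\approx1.18$.

The additive term is often negligible. If $n=d$ and $H$ has rank $r$ and lines of equal length, then $\|H\|_*\le\sqrt{r/n}\,\|H\|_{rc}$. The law then holds with small relative error for all such $H$ at once when $np(1-p)\gg rL^{14}$, however unequal their entries are.

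Some logarithm is necessary. For $p=1/2$ and $n=d$, there is with high probability an unobserved square block of side $k=\lfloor\frac12\log_2n\rfloor$. Its indicator has $\mathcal R_\Omega H=0$, $\|H\|_*=k$ and $\|H\|_{rc}=k^{3/2}$. Hence $L^7$ cannot be replaced by $o(\sqrt L)$.

Theorem 2, with $\epsilon$ rescaled, shows that every $\widehat X$ with $\|\widehat X\|_*\le\|X\|_*$ obeys
$$\|\widehat X-X\|_{rc}\le\Big(\frac{3\pi}8+\epsilon\Big)p^{-1/2}\,\|\mathcal R_\Omega(\widehat X-X)\|_* .$$
The Candès–Plan estimate is $\|H\|_F\lesssim\sqrt{\min(n,d)/p}\,\|\mathcal R_\Omega H\|_F$. Our inequality implies it, with a larger norm on the left and a smaller quantity on the right. For square errors with lines of equal length, the gain on the left is a factor $\sqrt n$.

The elementary exact-penalty argument, which overwrites the observed entries, needs $\lambda_2>\lambda_1$. Theorem 3 lowers this by a factor of order $\nu/\sqrt p$ and shows that no further reduction is possible. It does not improve sample complexity: the interpolating program needs only one logarithm [13, 14].

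## 4 Conclusion

The trace norm of a masked residual is nearly a deterministic norm of that residual, uniformly over all residuals. Under (3) and the stated bound on $\lambda_1$, this determines when COCO recovers the features exactly. We have not optimized the logarithmic powers, and we make no claim about label accuracy. It remains open whether Theorems 2 and 3 have analogues for every constant $p$, and whether Theorem 1 holds without the term $\epsilon N(H)$.

## Appendix

We use two standard results.

* **Mirsky's inequality** [21]. The $\ell_1$ and $\ell_2$ distances between the singular value sequences of $A$ and $B$ are at most $\|A-B\|_*$ and $\|A-B\|_F$, respectively.
* **Talagrand's inequality** [20]. If $f$ is convex and $b$-Lipschitz, and $\xi$ has independent coordinates in $[-1,1]$, then $\mathbb P(|f(\xi)-\mathbb Ef(\xi)|>bu)\le Ce^{-u^2/C}$ for an absolute constant $C$.

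The proof of Lemma 1 splits $H$ into pieces of increasing description length and decreasing entry size. Grouping entries by scale follows work on subsampled Fourier matrices [16]. The new difficulty is that a spectrum is not a sum over entries, so the fine pieces affect the contribution of the coarse ones and are too numerous for a union bound. We therefore replace the fine pieces by a sparse random matrix with the same variances, using Lindeberg's method [17]. That matrix has few enough realizations to enumerate.

### A. Coding a matrix scale by scale

**Lemma 3.** *Let $1/m\le\theta\le1/2$ and $J=\lceil\log_2(36m^6)\rceil$. To each $H$ with $\kappa(H)\le1$ one can assign line weights $w_\alpha>0$ with $\sum w_\alpha\le6$, and matrices $H_0,\dots,H_J$ with disjoint supports and sum $\widetilde H$, such that:*

*(i) $|H_{ij}-\widetilde H_{ij}|\le\theta|\widetilde H_{ij}|+m^{-2}$ and $|\widetilde H_{ij}|\le2|H_{ij}|\le6\max(w_i,w_j)$;*

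*(ii) $H_k$ is supported on the lines with $w_\alpha\ge2^{-k}$, and $\|\Xi\circ H_k\|_{rc}\le C\theta^{-1}2^{-k/2}\|\Xi\|_F$ for every matrix $\Xi$;*

*(iii) as $H$ varies, $(H_0,\dots,H_k)$ takes at most $\exp(C2^kL)$ values.*

*Proof.* Take an optimal decomposition in the definition of $\kappa$. By the SVD, $H^\circ_{ij}=\langle y_i,y_j\rangle$ with $\sum_\alpha\|y_\alpha\|^2=2\|H^\circ\|_*$ and $\|y_\alpha\|\le1$. Round $\max(\|y_\alpha\|^2,\nu\|a_\alpha\|,1/m)$ up to a power of two and call the result $w_\alpha$. Then $w_\alpha\le1$ and $\sum w_\alpha\le6$. With $\bar w_{ij}=\max(w_i,w_j)$, we have $|H_{ij}|\le3\bar w_{ij}$. Give each $y_\alpha$ its own extra orthogonal coordinate, so that $\|y_\alpha\|^2=w_\alpha$.

Fix $t=2^k$. Record the set $\mathcal S$ of lines with $w_\alpha\ge1/t$, together with their weights. There are at most $6t$ such lines. We now record enough further data to estimate each of the three terms of $H_{ij}$ within $\sqrt{\bar w_{ij}/t}$.

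*The term $\langle y_i,y_j\rangle$.* We use random hyperplanes [15]. For $\alpha\in\mathcal S$, record the signs of $y_\alpha$ against the first $\lceil10tw_\alpha L\rceil$ members of one sequence of Gaussian vectors. Two signs disagree with probability equal to the angle between the vectors divided by $\pi$. By Hoeffding's inequality, the common signs of $i,j\in\mathcal S$ estimate that angle within $(t\min(w_i,w_j))^{-1/2}$, except with probability $2m^{-2}$. There are at most $m^2/4$ pairs, so some choice of the sequence works for all of them. Multiplying the cosine of the estimated angle by $\sqrt{w_iw_j}$ gives the required accuracy, and uses only the recorded data. If $i$ or $j$ lies outside $\mathcal S$, the estimate zero suffices.

*The term $\langle a_i,V_j\rangle$.* For $i\notin\mathcal S$, zero again suffices. For $i\in\mathcal S$, run the perceptron with $\beta=\sqrt{w_i/t}$. Start at $a=0$. While some $j$ has $|\langle a_i-a,V_j\rangle|>\beta$, add $\pm\beta V_j/\nu^2$ to $a$, with the sign of that inner product. Each step lowers $\|a_i-a\|^2$ by at least $\beta^2/\nu^2$, so there are at most $tw_i$ steps. Record their signed indices. The term $\langle U_i,a_j\rangle$ is treated symmetrically.

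The whole record takes at most $\exp(CtL)$ values. It determines an estimate $\widehat H^{(k)}$ that vanishes off the lines of $\mathcal S$ and has entrywise error at most $e^{(k)}_{ij}=3\sqrt{\bar w_{ij}/2^k}$. On those lines it also determines $e^{(k)}_{ij}$.

Set $(H_k)_{ij}=\widehat H^{(k)}_{ij}$ if $k$ is the first level at which $|\widehat H^{(k)}_{ij}|\ge e^{(k)}_{ij}/\theta$, and zero otherwise. This proves (iii). A selected entry has error at most $\theta|\widetilde H_{ij}|$. An entry that is never selected has $|H_{ij}|\le2e^{(J)}_{ij}/\theta\le m^{-2}$. This proves (i).

An entry first selected at level $k\ge1$ has $|H_{ij}|\le(1+1/\theta)e^{(k-1)}_{ij}$, and every entry has $|H_{ij}|\le e^{(0)}_{ij}$. Hence $|(H_k)_{ij}|\le15\theta^{-1}\sqrt{\bar w_{ij}/2^k}$. Assign each entry to whichever of its two lines has larger weight. Cauchy–Schwarz and $\sum w_\alpha\le6$ then give (ii). ∎

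### B. Proof of Lemma 1

Here $C$ may depend on $\epsilon$. Put $\theta=c_1L^{-3/2}$, where $c_1\le1/4$ is chosen at the end; no constant $C$ depends on $c_1$. Since $|H_{ij}|\le\kappa(H)$, the lemma is trivial for bounded $m$, so we may assume $\theta\ge1/m$.

Let $n_A(x)$ be the number of singular values of $A$ above $x$. Then $\int_0^\infty|n_A-n_B|=\sum_k|\sigma_k(A)-\sigma_k(B)|$. We will bound
$$\Delta(H)=\int_0^\infty\big|n_{\xi\circ H}(x)-\mathbb E\,n_{\xi'\circ H}(x)\big|\,dx .$$

**Step 1: a smooth count.** Let $g$ be smooth, even and nondecreasing on $[0,\infty)$, with $g=0$ on $[0,1]$ and $g=1$ on $[1+\epsilon,\infty)$. The function $\phi(A)=\sum_kg(\sigma_k(A))$ has four properties.

(P1) It is a difference of two convex functions, each $C$-Lipschitz in trace norm. To see this, integrate the positive and negative parts of $g''$ twice, as in [6].

(P2) $|\phi(A+B)-\phi(A)|\le\operatorname{rank}B$, by interlacing.

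(P3) $|\phi(A+B)-\phi(A)|\le C(\|A\|_*^{1/2}\|B\|_F+\|B\|_F^2)$. Indeed, at most $2\|A\|_*$ singular values of $A$ exceed $1/2$, and any other singular value contributes only if it moves by more than $1/2$. Now apply Mirsky's inequality.

(P4) Suppose $A$ and $\zeta$ have independent centered entries with the same variances, and the entries of $\zeta$ are symmetric. For every fixed $B$,
$$|\mathbb E\phi(B+A)-\mathbb E\phi(B+\zeta)|\le C\sum_{ij}\big(\mathbb E|A_{ij}|^3+\mathbb E\zeta_{ij}^4\big).$$
To prove this, write $2\phi=\operatorname{tr}g(\mathcal A)$, where $\mathcal A$ is the symmetric dilation. By Duhamel's formula, the $h$-th derivative of $\operatorname{tr}e^{\mathrm iu\mathcal A}$ in one entry is at most $2|u|^h$ in absolute value. Fourier inversion of $g-1$ therefore bounds the third and fourth derivatives of $\phi$. Exchange the entries one at a time and use Taylor's formula.

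**Step 2: the good event.** Use the grid $x_b=(1+\epsilon)^b/m$, $b\ge0$, up to its first point above $m$. It has at most $CL$ points. Let $q_k=\lceil100\cdot2^k\theta^{-4}\rceil$.

Two disjoint sets of lines, called *heavy* and *medium*, define a $0/1$ matrix $\Pi$. It marks the entries that lie on a medium line and on no heavy line. Consider all choices of:

* a level $k\le J$ and a tuple $(H_0,\dots,H_k)$ from Lemma 3;
* a grid point $x$;
* a matrix $\Pi$ defined by at most $q_k$ lines;
* a matrix $\zeta$ with entries in $\{0,\pm\theta\}$, at most $q_k$ of them nonzero.

Put $B_h=\Pi\circ H_h/x$ and $B_{<k}=\sum_{h<k}B_h$. With probability at least $1-m^{-10}$, all these choices satisfy
$$\big|\phi(\xi\circ B_{<k}+\xi\circ B_k+\zeta)-\mathbb E_{\xi'}\phi(\xi\circ B_{<k}+\xi'\circ B_k+\zeta)\big|\le C\theta^{-3}\sqrt L/x,\tag{4}$$
$$\|\xi\circ H_k\|_{rc}\le s\|H_k\|_{rc}+C\theta^{-1}\sqrt L .\tag{5}$$

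For (4), fix a choice and condition on $\xi$ outside the support of $H_k$. This fixes $\xi\circ B_{<k}$. By (P1) and Lemma 3(ii), Talagrand's inequality applies with Lipschitz constant $C\theta^{-1}2^{-k/2}/x$. Level $k$ has at most $\exp(Cq_kL)$ choices, so $u=C\sqrt{q_kL}$ suffices for the union bound. For (5), use (1) and take $u=C\sqrt{2^kL}$.

From now on, fix $\xi$ in this event and any $H$ with $\kappa(H)=1$. Set
$$A=\xi\circ\widetilde H,\qquad A'=\xi'\circ\widetilde H,\qquad \Lambda=\|A\|_{rc}+s\|\widetilde H\|_{rc}+\theta^{-3}.$$
Disjointness of the supports and Cauchy–Schwarz on each line give $\sum_k\|H_k\|_{rc}\le\sqrt{J+1}\,\|\widetilde H\|_{rc}$. Thus (5) and Lemma 3(i) yield
$$\Lambda\le C\sqrt L\,s\|H\|_{rc}+C\theta^{-3}.\tag{6}$$

**Step 3: discarding lines.** Take optimal row–column splittings of $A$ and of $s\widetilde H$. Define $\omega_\alpha$ as $w_\alpha$ plus $\Lambda^{-1}$ times the sum of the two lengths assigned to line $\alpha$. Then $\sum\omega_\alpha\le7$. If both lines of every entry in a set $\mathcal E$ have $\omega_\alpha\le\beta$, then
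$$\|A\circ\mathbf 1_{\mathcal E}\|_F^2\le14\Lambda^2\beta,\qquad s^2\|\widetilde H\circ\mathbf 1_{\mathcal E}\|_F^2\le14\Lambda^2\beta,\qquad |\widetilde H_{ij}|\le6\beta\ \text{ on }\mathcal E.\tag{7}$$

Fix a grid point $x$ and put $T=\Lambda/x$. Call a line *heavy* if $\omega_\alpha>1/(\theta T)$, *light* if $\omega_\alpha\le\theta^2/T$, and *medium* otherwise. This defines $\Pi$. Put $B=\Pi\circ\widetilde H/x=\sum_kB_k$.

The part of $A/x$ on heavy lines has rank at most $7\theta T$. By (7), the part whose rows and columns are both light has squared Frobenius norm at most $14\theta^2T$. Also $\|A/x\|_*\le T$. The same bounds hold for $A'$ in expectation. Hence (P3), (P2) and Cauchy–Schwarz give
$$|\phi(A/x)-\phi(\xi\circ B)|+|\mathbb E\phi(A'/x)-\mathbb E\phi(\xi'\circ B)|\le C\theta T.\tag{8}$$
By (7) again,
$$s^2\|B\|_F^2\le14T/\theta,\qquad |B_{ij}|\le6/(\theta\Lambda)\le6\theta^2.\tag{9}$$

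**Step 4: sparse substitutes.** Let $\zeta$ have independent entries, equal to each of $\pm\theta$ with probability $s^2B_{ij}^2/(2\theta^2)$ and to zero otherwise. Let $\zeta_{>k}$ be its restriction to the supports of $B_{k+1},\dots,B_J$. For $-1\le k\le J$, define
$$\Phi_k=\mathbb E_\zeta\,\phi(\xi\circ B_{\le k}+\zeta_{>k}).$$
Then $\Phi_J=\phi(\xi\circ B)$. By (P4) and (9), $|\Phi_{-1}-\mathbb E\phi(\xi'\circ B)|\le C\theta T$.

If $B_k=0$, then $\Phi_k=\Phi_{k-1}$. Otherwise, some line with $w_\alpha\ge2^{-k}$ is not heavy, so $\theta T\le2^k$. The number of heavy and medium lines is then at most $7T/\theta^2\le q_k$. The expected number of nonzero entries of $\zeta$ is at most $14T/\theta^3\le q_k/6$. By Chernoff's bound, their number exceeds $q_k$ with probability at most $2^{-q_k}\le\theta^2$.

Outside that exceptional event, (4) applies to $\zeta_{>k}$. On it, the left side of (4) is at most $CT$, by (P1) and monotonicity of $\|\cdot\|_{rc}$. We may therefore replace $\xi\circ B_k$ by $\xi'\circ B_k$, and then use (P4) to replace that by the corresponding part of $\zeta$. This gives
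$$|\Phi_k-\Phi_{k-1}|\le C\theta^{-3}\sqrt L/x+C\theta^2T+C\theta^2s^2\|B_k\|_F^2 .$$
Sum over $k$, using $J\le CL$, $\theta L\le1$, (8) and (9), to obtain
$$x\,|\phi(A/x)-\mathbb E\phi(A'/x)|\le C\theta\Lambda+C\theta^{-3}L^{3/2}.\tag{10}$$

**Step 5: integration.** For $x\in[x_b,x_{b+1}]$, both $n_A(x)$ and $\phi(A/x_b)$ lie between $n_A(x_{b+1})$ and $n_A(x_b)$. Replacing the former by the latter therefore costs at most $\epsilon\|A\|_*$ in the integral, and similarly for $A'$. The interval $[0,1/m]$ contributes at most one. No singular value exceeds $\|\widetilde H\|_F\le m$. Thus (10) gives
$$\Delta(\widetilde H)\le1+\epsilon\big(\|A\|_*+\mathbb E\|A'\|_*\big)+CL\theta\Lambda+C\theta^{-3}L^{5/2}.$$
We have $\|A\|_*\le\mathbb E\|A'\|_*+\Delta(\widetilde H)$ and $\mathbb E\|A'\|_*\le2s\|H\|_{rc}$. Lemma 3(i) and Mirsky's inequality give $\Delta(H)\le\Delta(\widetilde H)+\theta\Lambda+2$. Together with (6), these bounds imply
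$$\Delta(H)\le(8\epsilon+Cc_1)\,s\|H\|_{rc}+Cc_1^{-3}L^7 .$$
Choose $c_1\le\epsilon/C$. By homogeneity, $\Delta(H)\le9\epsilon s\|H\|_{rc}+C_\epsilon L^7\kappa(H)$ for all $H$.

Finally, let $\Delta'$ be $\Delta$ computed for $\xi'$. By Jensen's inequality, the sum in Lemma 1 is at most $\Delta(H)+\mathbb E\Delta'(H)$. The bound just proved holds for $\Delta'$ with probability at least $1-m^{-10}$, and always $\Delta'(H)\le2m^2\kappa(H)$. Rescaling $\epsilon$ completes the proof. ∎

### C. Proof of Lemma 2

We combine Wigner's moment count with a polar-factor test. The constant $c_0$ arises from polar factors in a similar way in [18]. In this section all expectations are over $\xi$.

Let $W$ be square, with lines of length one and $|W_{ij}|\le\gamma s$. Let $\mathcal A$ be the symmetric dilation of $\xi\circ W/s$. For a row $i$, a column $j$ and fixed $k\ge1$, we claim
$$\mathbb E\big[\mathcal A_{ij}(\mathcal A^{2k-1})_{ij}\big]=W_{ij}^2\big(\mathrm{Cat}_k+O_k(\gamma)\big),\tag{11}$$
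where $\mathrm{Cat}_k$ is the Catalan number.

The left side sums over closed walks of length $2k$ whose first edge is $ij$. An edge $e$ used once has expectation zero. An edge used $h\ge2$ times contributes at most $W_e^2\gamma^{h-2}\le\gamma^h$ in absolute value. For each walk shape, choose a spanning tree containing the first edge and sum over its vertices leaf by leaf, using the unit line lengths. If the tree has $k'$ edges, the total is at most $W_{ij}^2\gamma^{2k-2k'}$. The shapes with $k'=k$ are the $\mathrm{Cat}_k$ doubly traversed trees. Each contributes $W_{ij}^2(1-O_k(\gamma^2))$, the error coming from the requirement that vertices be distinct. This proves (11).

Sum (11) along a line $\alpha$. As $\gamma\to0$, the expected spectral measure $\mu_\alpha$ of $\mathcal A$ at coordinate $\alpha$ converges in moments to the semicircle law, uniformly in $W$, $p$ and $\alpha$. The first absolute moment of that law is $c_0$. Since $\mathbb E\|\xi\circ W\|_*=\frac s2\sum_\alpha\int|x|\,d\mu_\alpha$, part (b) follows.

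For (a), fix an odd polynomial $f$ within $\epsilon/4$ of $\operatorname{sgn}$ in $L^2$ of the semicircle law. For small $\gamma$, moment convergence and (11) give
$$\|f-\operatorname{sgn}\|_{L^2(\mu_\alpha)}\le\epsilon/2,\qquad \mathbb E[\xi_{ij}f(\mathcal A)_{ij}]=sW_{ij}c_{ij}\ \text{ with }c_{ij}\ge c_0-\epsilon/2.\tag{12}$$
When $W_{ij}=0$, the second identity holds by independence.

By duality, some matrix with lines of length at most one, and with the same signs as $H$, has inner product $\|H\|_{rc}$ with $H$. Split it as $W'+W''$, where $W''$ holds the entries larger than $\gamma s$ in absolute value. Each line of $W''$ has $\ell_1$ norm at most $1/(\gamma s)$. This also bounds its operator norm, so the definition of $\kappa$ gives $\langle W'',H\rangle\le\kappa(H)/(\gamma s)$.

Embed $W'$ as a corner of
$$W=I_h\otimes\begin{pmatrix}W'&0\\0&W'^\top\end{pmatrix}+h^{-1/2}\mathbf 1\mathbf 1^\top\otimes\begin{pmatrix}0&D_1\\D_2&0\end{pmatrix}.$$
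Here $h\ge(\gamma s)^{-2}$, and $D_1,D_2$ are diagonal with entries $(1-\|W'_{i\cdot}\|^2)^{1/2}$ and $(1-\|W'_{\cdot j}\|^2)^{1/2}$. This $W$ meets the conditions above.

Extend $\xi$ independently, and test $\xi\circ H$ against the corresponding block of $\operatorname{sgn}(\mathcal A)$, which is a contraction. By Cauchy–Schwarz on each line and (12), replacing $\operatorname{sgn}$ by $f$ costs at most $(\epsilon/2)s\|H\|_{rc}$ in expectation. Therefore
$$\mathbb E\|\xi\circ H\|_*\ge(c_0-\epsilon/2)s\langle W',H\rangle-(\epsilon/2)s\|H\|_{rc},$$
which proves (a). ∎

### D. Proofs of Theorems 1 and 2

Adding $pH$ moves the singular values by at most $p\|H\|_*$ in total. On the event of Lemma 1, the two lemmas and (1) thus give
$$\sum_k|\sigma_k(\mathcal R_\Omega H)-\bar\sigma_k(H)|\le\epsilon s\|H\|_{rc}+C_\epsilon L^7\kappa(H)+2p\|H\|_*,\tag{13}$$
$$(c_0-\epsilon)s\|H\|_{rc}-\kappa(H)/\gamma-p\|H\|_*\le N(H)\le s\|H\|_{rc}+p\|H\|_* .\tag{14}$$
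Take $U=V=0$, use (14) to bound $s\|H\|_{rc}$ in (13), and rescale $\epsilon$. This proves Theorem 1.

For Theorem 2, take $U,V$ from the SVD of $X$. A single row $H=e_iy^\top$ satisfies
$$H-H^\perp=e_i(V^\top y)^\top V^\top+UU^\top e_iy^\top(I-VV^\top).$$
Each summand has $\kappa$-norm at most $\nu\|y\|$: the first has the form $\langle a_i,V_j\rangle$, and the second has trace norm at most $\nu\|y\|$. Columns are symmetric. Summing over an optimal splitting gives, for every $H$,
$$\kappa(H)\le\|H^\perp\|_*+2\nu\|H\|_{rc}.$$
Hence $\kappa(H)\le4\nu\|H\|_{rc}$ on $\mathcal C$. Under (3), both $L^7\kappa(H)$ and $p\|H\|_*$ are as small a multiple of $\sqrt p\,\|H\|_{rc}$ as we wish, and $s/\sqrt p$ is as close to one as we wish. Theorem 2 now follows from (13), (14) and (1). ∎

### E. Proof of Theorem 3

Apply Theorem 2 with $\eta=\epsilon/10$ in place of $\epsilon$, and put $\tau=\lambda_2/\lambda_1$.

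**Bounds on $\tau_*$.** Suppose $\nu$ is attained at $U_i$; the case of $V_j$ is symmetric. The single row $H=-e_ie_i^\top UV^\top$ has $-\partial(H)=\nu^2$ and $N(H)\le\sqrt p\,\nu$. Thus $\tau_*\ge\nu/\sqrt p$. A maximizer in the definition of $\tau_*$ lies in $\mathcal C$ and has $-\partial(H)\le\nu\|H\|_{rc}$. Thus $\tau_*\le\nu/((c_0-\eta)\sqrt p)$.

In the square case with equal row lengths, take $H=-UV^\top$, so that $-\partial(H)=r=n\nu^2$. The matrix $UV^\top/\nu$ has unit lines and entries at most $\nu\le\gamma s$. Lemma 2(b) gives $N(H)\le(c_0+\eta)sn\nu+pr\le(c_0+2\eta)\sqrt p\,n\nu$. The stated bounds follow.

**The labels only reweight the trace norm.** The objective (2) is coercive, so it has a minimizer $(\widehat X,\widehat Z)$. Put $G=-\nabla\mathcal L(\widehat Z)/\lambda_1$ and $\rho=D_Y/\lambda_1^2$. By hypothesis we may assume $4\sqrt r\rho\le\eta$. The entries of $G$ are supported on the observed labels and bounded by $1/\lambda_1$. So each row of $GG^\top$ has $\ell_1$ norm at most $\rho$, and $\|GG^\top\|\le\rho$. Let $S=(I-GG^\top)^{1/2}$.

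By optimality, there is $W$ such that $[W,G]$ is a subgradient of the trace norm at $[\widehat X,\widehat Z]$, and $-\lambda_1W$ is a subgradient of the last two terms of (2). Then $W$ maximizes $\langle W',\widehat X\rangle$ over
$$\{W':\|[W',G]\|\le1\}=\{SQ:\|Q\|\le1\}.$$
It is therefore a subgradient of $\|S\,\cdot\|_*$ at $\widehat X$. Consequently $\widehat X$ minimizes
$$X'\mapsto\lambda_1\|SX'\|_*+\|\mathcal R_\Omega(X'-X)\|_F^2+\lambda_2\|\mathcal R_\Omega(X'-X)\|_* .\tag{15}$$

**The reweighting is small.** Let $\partial_S$ be the directional derivative of $\|S\,\cdot\|_*$ at $X$. Put $K=(U^\top S^2U)^{1/2}$, take the polar decomposition $K\Sigma=OP$, and set $M=K^{-1}O$. Then $\|M\|\le2$, and $SX$ has polar factor $SUMV^\top$. If $Q_S$ is the projection onto the orthogonal complement of the range of $SU$, then
$$\partial_S(H)=\langle S^2UMV^\top,H\rangle+\|Q_SSH(I-VV^\top)\|_* .$$

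We bound $M-I$ through a Sylvester equation, as in [19]. The identities $MP=\Sigma$ and $P=\Sigma K^2M$ give
$$\Sigma(M-I)+(M-I)P=\Sigma(I-K^2)M .$$
In eigenbases of the positive matrices $\Sigma$ and $P$, this shows $\|M-I\|_F\le\|(I-K^2)M\|_F\le2\sqrt r\rho$. Hence every line of
$$S^2UMV^\top-UV^\top=\big(U(M-I)-GG^\top UM\big)V^\top$$
has length at most $4\sqrt r\rho\,\nu\le\eta\nu$.

Also, $\|Q_SSy\|=\min_z\|S(y-Uz)\|$ lies between $\sqrt{1-\rho}$ and $1$ times $\|(I-UU^\top)y\|$. The min–max principle transfers these bounds to singular values. We conclude that
$$|\partial_S(H)-\partial(H)|\le\eta\big(\nu\|H\|_{rc}+\|H^\perp\|_*\big).$$
In particular, $\partial_S(H)\le0$ implies $H\in\mathcal C$. On $\mathcal C$, Theorem 2 and $\tau_*\ge\nu/\sqrt p$ give
$$|\partial_S(H)-\partial(H)|\le3\eta\nu\|H\|_{rc}\le6\eta\,\tau_*N(H).\tag{16}$$

**Part (a).** Suppose $H=\widehat X-X\ne0$. Comparing $\widehat X$ with $X$ in (15) and using convexity gives $\partial_S(H)+\tau\|\mathcal R_\Omega H\|_*\le0$. So $H\in\mathcal C$, and Theorem 2 with (16) yields $(1-\eta)\tau\le(1+6\eta)\tau_*$. This contradicts $\tau\ge(1+\epsilon)\tau_*$.

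**Part (b).** Suppose $\widehat X=X$. The squared term in (15) has zero derivative at $X$, so $\partial_S(H)+\tau\|\mathcal R_\Omega H\|_*\ge0$ for every $H$. Take a maximizer $H\in\mathcal C$ in the definition of $\tau_*$. Theorem 2 with (16) yields $(1+\eta)\tau\ge(1-6\eta)\tau_*$. This contradicts $\tau\le(1-\epsilon)\tau_*$. ∎
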